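\documentclass[oneside,11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage{sectsty}
\usepackage[hidelinks]{hyperref}
\sectionfont{\normalfont\scshape\centering}
\subsectionfont{\centering}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\es}{\varnothing}
\newcommand{\proofof}[1]{\medskip\noindent\underline{\textit{Proof of #1.}}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Limited attention and rival theories of choice:\\ Welfare up to reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
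Behaviorally equivalent theories may attribute different preferences to the decision maker.
We study how far they can depart from \textit{choice with limited attention}.
Take any theory that treats items symmetrically and explains all choices with limited attention on a finite ground set.
When such choices are observed on at most half of the items, either the theory reveals only comparisons that limited attention reveals, or it reveals only their reverses.
The fraction one half is optimal.
If the theory explains these choices on all finite ground sets and is preserved when items are removed, then it admits every preference that limited attention admits, or the reverse of every such preference.
If in addition each choice function has finitely many representations, all the primitives of the theory can be selected, consistently across ground sets, as functions of the choices and of the limited attention preference.
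Apart from the optimality of one half, these results extend to salient and competitive limited attention, overwhelming choice, and random attention, and, with one third in place of one half, to optimal limited attention and path independent consideration.
\end{abstract}

\section*{Introduction}

A model of bounded rationality does two jobs.
It singles out the choices that may be observed, and it says what they disclose about the preference of the decision maker (DM).
Data can test only the first.
Another model may thus predict the same behavior, tell a different story, and recommend a different policy.
This is a central objection to model-based welfare analysis \citep{BR2009,MM2014}.

\citet{CP2025} meet this problem in \textit{choice with limited attention} \citep{MNO2012}.
They show that shortlisting, list rationality \citep{Yildiz2016}, general temptation \citep{RS2021}, and conspicuity \citep{KMS2023} each explain the same choices as a subclass of limited attention.
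They then find, case by case, that some preference always fits both explanations.
These findings concern four stories.
Could a fifth story, with the same behavior, contradict limited attention or extract more from the data?

We answer this question for all theories that are \textit{neutral}, in the sense that they treat items symmetrically.
Such a theory can reverse all the conclusions of limited attention at once, and it can withhold some of them.
Provided that the ground set is large enough relative to the experiment, it can do nothing else.
The rival theory need not mention attention, maximization, or any procedure.
There are three main results.

The first concerns revealed preference.
Suppose that a neutral theory explains all choices with limited attention on a finite ground set, and that such choices are observed on at most half of the items.
Then either every comparison that the theory reveals is revealed by limited attention, or every one is the reverse of such a comparison (Theorem~\ref{THM:revealed}).
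The same alternative applies to all these datasets, and one half cannot be improved (Proposition~\ref{PROP:half}).

The second concerns whole rankings.
If the ground set has at least $(4n)^8$ items, then in experiments on at most $n$ items the theory admits all the preferences that limited attention admits, or all their reverses (Theorem~\ref{THM:sets}).
The size restrictions disappear for theories that explain limited attention on all finite ground sets and are preserved when items are removed.
As a consequence, the revealed preference of \citet{MNO2012} can be derived from the testable implications of their model alone.
It and its reverse are the only maximal welfare criteria on these choices that are neutral, free of cycles, and never retracted when items are added (Corollary~\ref{COR:criteria}).

The third concerns the other primitives of a rival, such as lists, temptation rankings, or reference points.
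Suppose again that the rival is neutral, is preserved when items are removed, and explains limited attention on all ground sets, and that each choice function has finitely many representations.
Then there is one rule, consistent across ground sets, that turns any choice function and any limited attention preference for it into a representation in the rival model.
Under this rule each ranking of the rival is that preference, its reverse, or universal indifference (Theorem~\ref{THM:primitives}).

The three results also hold for optimal, salient, and competitive limited attention, which are the three boundedly rational subclasses studied by \citet{CP2025}.
They hold as well for overwhelming choice, path independent consideration, random attention, and every model that satisfies a simple completion condition.
For optimal limited attention and path independent consideration we obtain one third in place of one half, and a finite bound in place of $(4n)^8$.
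The results do not hold for arbitrary models: they fail on the intersection of optimal and competitive limited attention.

\textit{Related literature.--}
The closest results are Corollaries 1 and 2 and Lemma 6 of \citet{CP2025}, which compare limited attention with particular rivals, and the finding of \citet{RS2021} that temptation may be taken to be opposite to preference.
\citet{RS2012} elicit welfare under a given hypothesis on the choice procedure.
\citet{dCR2021}, \citet{FN2024}, and \citet{AG2026} study what given two-stage models identify from limited data.
In these papers the models are fixed, whereas we quantify over them.
\citet{BR2009}, \citet{HS2016}, and \citet{Nishimura2018} study welfare criteria that do not rely on a procedure.
Our axioms lead instead to a model-based relation.
The view of a theory as a class of structures follows \citet{CES2014}, and the alternative between agreement and reversal recalls \citet{Wilson1972}.

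The proofs borrow from structural Ramsey theory.
Theorem~\ref{THM:sets} is a form of the \textit{ordering property}, and its polynomial bound adapts the random constructions of \citet{NR1978} and \citet{RW1989}.
The passage from the Ramsey property to a consistent selection of parameters is the finite form of an idea of \citet{KPT2005}; see also \citet{Hadek2025}.
To use it, we prove that the models above are Ramsey classes (Theorem~\ref{THM:ramsey}).
For shortlisting this amounts to a known theorem on partial orders \citep{PTW1985}.
For salient limited attention and path independent consideration we know of no earlier proof.
Ours extends the encoding method of \citet{Masulovic2018} from sequences of sets to sequences of linear orders.

Section~\ref{SECT:prelim} introduces the models, and Section~\ref{SECT:main} states the main results.
Section~\ref{SECT:limits} shows where they stop holding, and Section~\ref{SECT:conclusion} concludes.
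Proofs are collected in the Appendix.

\section{Preliminaries}\label{SECT:prelim}

A \textsl{ground set} $X$ is a finite nonempty set of items, and its nonempty subsets are \textsl{menus}.
A \textsl{choice} $c$ on $X$ assigns to each menu $A$ a probability distribution $c(\cdot,A)$ on $A$.
If all these distributions are degenerate, $c$ is a \textsl{choice function}, and $c(A)$ denotes the selected item.
Among the named models below, only random attention uses nondegenerate choices.
We drop braces, and write $c(xy)$, $A\cup x$, and $A\setminus x$.

Linear orders are strict.
For a linear order $\rhd$, we denote by $\rhd^{-1}$ its reverse, and by $\max(A,\rhd)$ and $\min(A,\rhd)$ the best and the worst item of $A$.
We write $x\unrhd y$ if $x\rhd y$ or $x=y$.
For a strict partial order $>$, $\max(A,>)$ is the set of undominated items of $A$.

Let $\Gamma$ assign to each menu a nonempty subset of it.
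It is an \textsl{attention filter} if $x\notin\Gamma(A)$ implies $\Gamma(A\setminus x)=\Gamma(A)$.
Equivalently, $\Gamma(A)\subseteq B\subseteq A$ implies $\Gamma(B)=\Gamma(A)$.
It is a \textsl{competition filter} if $\Gamma(A)\cap B\subseteq\Gamma(B)$ whenever $B\subseteq A$.

To compare models with different primitives, we record only which preferences they allow together with which choices.

\begin{definition}
An \textsl{account} on $X$ is a pair $e=(c,\rhd)$ of a choice and a linear order (the \textsl{preference}) on $X$.
For an injection $i\colon Y\to X$, the account $i^*e=(i^*c,i^*{\rhd})$ on $Y$ is obtained by restricting $e$ to $i(Y)$ and renaming each $i(y)$ as $y$.
We call $i$ an \textsl{embedding} of $i^*e$ in $e$, and its image a \textsl{copy} of $i^*e$.
A \textsl{specification} is a class $\cL$ of accounts such that $e\in\cL$ implies $i^*e\in\cL$ for every injection $i$ into the ground set of $e$.
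An \textsl{$\cL$-choice} is a choice that belongs to some account in $\cL$.
\end{definition}

Thus a specification is preserved when items are removed or renamed.
Here are the main examples.

\begin{definition}\label{DEF:list}
Let $c$ be a choice function.
The account $(c,\rhd)$ belongs to
\begin{itemize}
\item CLA (\textsl{limited attention}) if $c(A\setminus y)=c(A)$ whenever $y\rhd c(A)$;
\item COLA (\textsl{optimal limited attention}) if there is a strict partial order $>$ such that $c(A)=\max(\max(A,>),\rhd)$ for all $A$;
\item CSLA (\textsl{salient limited attention}) if $c(A\setminus x)=c(A)$ whenever $x$ is neither $c(A)$ nor $\min(A,\rhd)$;
\item CCLA (\textsl{competitive limited attention}) if $c(A)=c(\{c(A\setminus y),y\})$ whenever $|A|\geq 2$ and $y=\max(A,\rhd)$;
\item PILC (\textsl{path independent limited consideration}) if $c(A)=\max(\Gamma(A),\rhd)$ for all $A$, where $\Gamma$ is both an attention filter and a competition filter;
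\item OC (\textsl{overwhelming choice}) if $c(B)\unrhd c(A)$ whenever $c(A)\in B\subseteq A$;
\item RAT (\textsl{rational choice}) if $c(A)=\max(A,\rhd)$ for all $A$.
\end{itemize}
For an arbitrary choice $c$, the account $(c,\rhd)$ belongs to RAM (\textsl{random attention}) if $c(x,A)\leq c(x,A\setminus y)$ whenever $x,y\in A$ and $y\rhd x$.
\end{definition}

Each condition says that $\rhd$ is the preference in some explanation of $c$ by the corresponding model.
For CLA \citep{MNO2012} and CSLA \citep{GPW2023}, necessity is immediate from the original definitions, and a suitable filter is
$$\Gamma_{\rhd}(A)=\{x\in A: c(A)\unrhd x\}.$$
For COLA and CCLA the claim is \citet[Corollaries 1 and 2]{CP2025}.
For OC \citep{LMNO2017}, a suitable competition filter is $\Gamma(B)=B\cap\{c(A):A\supseteq B\}$.
For PILC and RAM see \citet{LMNO2021} and \citet{CMMS2020}.

Several of these specifications share a simple property: admissible choices from the proper submenus of a menu always leave some admissible choice from the menu itself.

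\begin{definition}
A specification $\cL$ is \textsl{completable} if, for every $X$, any account on $X$ whose restrictions to all menus other than $X$ are in $\cL$ can be turned into a member of $\cL$ by changing at most the choice from $X$.
We call $\cL$ \textsl{regular} if it is completable, or it is one of CSLA, COLA, and PILC.
\end{definition}

\begin{lemma}\label{LEM:completable}
{\rm CLA}, {\rm CCLA}, {\rm OC}, {\rm RAT}, and {\rm RAM} are completable.
Hence all the specifications in Definition~\ref{DEF:list} are regular.
\end{lemma}

We will often use the choice function $c^{\circ}$ on $\{x,y,z\}$ given by
$$\underline{x}yz\qquad x\underline{y}\qquad \underline{x}z\qquad y\underline{z},$$
where selected items are underlined.
It is the function $c_7$ of \citet{CP2025}.
With the preference $y\rhd x\rhd z$ it forms an account in COLA, for the partial order whose only comparison is $z>y$.

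\section{Limited attention and rival theories}\label{SECT:main}

\subsection{Revealed preference}

We start with a single ground set, and with a notion of theory that places no restriction on how choices are made.

\begin{definition}
A \textsl{theory} on $X$ is any set $\cT$ of accounts on $X$.
It is \textsl{neutral} if it is closed under permutations of $X$.
It \textsl{covers} a specification $\cL$ if for each $\cL$-choice $c$ on $X$ there is a linear order $\succ$ with $(c,\succ)\in\cT$.
\end{definition}

A theory that is behaviorally equivalent to $\cL$ covers it, and so does one that explains more.
If a model measures welfare by a partial order, or by a ranking with ties, we pair each choice with all linear orders that respect the strict comparisons.

Suppose that the experimenter observes a choice $d$ on a set $Y\subseteq X$.
The \textsl{identified sets} of $\cT$ and $\cL$ are
$$I_{\cT}(d)=\{{\succ}|_Y:(c,\succ)\in\cT,\ c|_Y=d\},\qquad I_{\cL}(d)=\{\rhd:(d,\rhd)\in\cL\}.$$
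The \textsl{revealed preferences} $R_{\cT}(d)$ and $R_{\cL}(d)$ are the intersections of the orders in these sets.
For regular $\cL$, every account in $\cL$ on $Y$ extends to one on $X$ (Lemma~\ref{LEM:extension}), so the two definitions of identified set agree when $\cT$ consists of the accounts of $\cL$ on $X$.

\begin{theorem}\label{THM:revealed}
Let $\cL$ be regular, and let $n\geq2$.
Assume that $|X|\geq 3n-3$ if $\cL$ is {\rm COLA} or {\rm PILC}, and that $|X|\geq 2n$ otherwise.
If $\cT$ is a neutral theory on $X$ that covers $\cL$, then at least one of the following holds:
\begin{itemize}
\item[\rm(i)] $R_{\cT}(d)\subseteq R_{\cL}(d)$ for every $\cL$-choice $d$ on at most $n$ items of $X$;
\item[\rm(ii)] $R_{\cT}(d)\subseteq R_{\cL}(d)^{-1}$ for every $\cL$-choice $d$ on at most $n$ items of $X$.
\end{itemize}
\end{theorem}

In experiments of this size, a rival cannot rank two items that $\cL$ leaves unranked.
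Nor can it agree with $\cL$ on one comparison and disagree on another, even in different datasets.
If the two theories share a single revealed comparison, then $\cL$ supports every comparison that the rival reveals.

The reason is that an inference rule commits a theory to testable predictions.
Suppose that the rival draws one inference against a preference admitted by $\cL$, and another in line with such a preference.
We assemble a few copies of the two datasets into one $\cL$-choice, in such a way that the inferences of the rival form a cycle.
The rival cannot explain that choice.

\subsection{Identified sets}

A theory may exclude a ranking without revealing any comparison, for instance by implying that one item lies between two others.
The next result covers conclusions of this kind as well.

\begin{theorem}\label{THM:sets}
Let $\cL$ be regular, and let $n\geq2$.
There is a number $N$ such that, if $|X|\geq N$ and $\cT$ is a neutral theory on $X$ that covers $\cL$, then at least one of the following holds:
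\begin{itemize}
\item[\rm(i)] ${\rhd}\in I_{\cT}(d)$ for every $(d,\rhd)\in\cL$ on at most $n$ items of $X$;
\item[\rm(ii)] ${\rhd^{-1}}\in I_{\cT}(d)$ for every $(d,\rhd)\in\cL$ on at most $n$ items of $X$.
\end{itemize}
If $\cL$ is completable or is {\rm CSLA}, one can take $N=(4n)^8$.
\end{theorem}

Models in the literature are usually stated for an arbitrary ground set, and they are preserved when items are removed.
For such rivals no bound on the size of the experiment is needed.
Let $\cL^{-1}=\{(c,\rhd^{-1}):(c,\rhd)\in\cL\}$.

\begin{corollary}\label{COR:specifications}
Let $\cL$ be regular, and let $\cS$ be any specification such that every $\cL$-choice is an $\cS$-choice.
Then $\cL\subseteq\cS$ or $\cL^{-1}\subseteq\cS$.
In particular, two regular specifications that explain the same choices are equal, or each is the reverse of the other.
\end{corollary}

Hence $\cL$ and $\cL^{-1}$ are the most informative specifications that explain the $\cL$-choices.
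This conclusion can be phrased without any reference to models.

\begin{definition}
A \textsl{welfare criterion} for $\cL$ assigns a binary relation $W(c)$ on $X$ to each $\cL$-choice $c$ on each ground set $X$, subject to three axioms.
\begin{description}
\item[Neutrality:] renaming the items in $c$ renames them in $W(c)$.
\item[Consistency:] $W(c)$ is contained in some linear order.
\item[No retraction:] $W(c|_Y)\subseteq W(c)$ for every menu $Y$.
\end{description}
\end{definition}

The last axiom holds whenever comparisons are deduced from the data, since further observations cannot undo a deduction.
It fails for the criterion of \citet{BR2009}, which drops a comparison when contrary evidence appears.

\begin{corollary}\label{COR:criteria}
Let $\cL$ be regular.
Then $R_{\cL}$ and $R_{\cL}^{-1}$ are welfare criteria for $\cL$.
Any welfare criterion $W$ for $\cL$ satisfies $W(c)\subseteq R_{\cL}(c)$ for all $c$, or $W(c)\subseteq R_{\cL}(c)^{-1}$ for all $c$.
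\end{corollary}

For CLA, $R_{\cL}(c)$ is the transitive closure of the relation that ranks $c(A)$ above $y$ when $y\neq c(A)\neq c(A\setminus y)$ \citep{MNO2012}.
An experimenter who accepts only the behavioral predictions of limited attention, and who wants a maximal criterion, must adopt this relation or its reverse.
The choices $\underline{x}yz$, $x\underline{y}$, $\underline{x}z$, $\underline{y}z$ may settle the sign for him.
There the reverse criterion ranks $z$ above $x$, although $z$ is never selected against anything.

\subsection{The other primitives}

A rival model usually has primitives other than the preference.
We allow them to be arbitrary objects that can be restricted to fewer items.

\begin{definition}
A \textsl{model} consists of a set $\Theta(X)$ of \textsl{parameters} for each ground set $X$, a choice $c_\theta$ on $X$ for each $\theta\in\Theta(X)$, and a map $i^*\colon\Theta(X)\to\Theta(Y)$ for each injection $i\colon Y\to X$, such that
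$$\mathrm{id}^*\theta=\theta,\qquad (i\circ j)^*\theta=j^*i^*\theta,\qquad c_{i^*\theta}=i^*c_\theta.$$
The model is \textsl{finitary} if each choice equals $c_\theta$ for finitely many $\theta$.
A \textsl{ranking} of the model assigns to each $\theta$ a complete and transitive relation $\succsim_\theta$ on its ground set, with ${\succsim_{i^*\theta}}=i^*{\succsim_\theta}$.
\end{definition}

Models built from a fixed finite number of relations and filters are finitary.
A model with real-valued primitives becomes finitary if we retain the choice and only ordinal information about the primitives.
For general temptation, for instance, we may retain $c$ and the rankings induced by utility and temptation.

\begin{theorem}\label{THM:primitives}
Let $\cL$ be regular, and consider a finitary model that generates every $\cL$-choice on every ground set.
There is a map $\tau$ from the accounts in $\cL$ to the parameters of the model such that, for all $e=(c,\rhd)\in\cL$ and all injections $i$ into the ground set of $e$,
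$$c_{\tau(e)}=c\qquad\text{and}\qquad\tau(i^*e)=i^*\tau(e).$$
Moreover, for any such $\tau$ and any ranking of the model, $\succsim_{\tau(c,\rhd)}$ equals $\unrhd$ for all accounts, or the reverse of $\unrhd$ for all accounts, or universal indifference for all accounts.
\end{theorem}

The force of the theorem lies in the second equation.
It says that what $\tau$ assigns to a group of items depends only on the preference and the choices among those items.
So the primitives of the rival can be read, group by group, from the limited attention account.
Furthermore, however many rankings the rival has, it explains all $\cL$-choices with a single order and its reverse.
The identification of the list with the preference in \citet{CP2025}, and that of temptation with reversed preference in \citet{RS2021}, are two instances of this pattern.

The theorem also bears on the largest attention filter that fits the data, which \citet{CP2025} propose as a boundary for the DM's attention.

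\begin{corollary}\label{COR:attention}
Consider any class of pairs $(\Gamma,\rhd)$, each made of an attention filter and a linear order, that is preserved when items are removed or renamed.
If it explains every {\rm CLA}-choice on every ground set, then it contains $(\Gamma_\rhd,\rhd)$ for every $(c,\rhd)$ in {\rm CLA}.
\end{corollary}

Thus an additional axiom of this kind, even one that involves the DM's preference, cannot exclude the largest filter unless it also excludes some behavior.

Theorem~\ref{THM:primitives} rests on a combinatorial property of our specifications.

\begin{definition}\label{DEF:ramsey}
A specification $\cL$ is a \textsl{Ramsey class} if
\begin{itemize}
\item[\rm(a)] any two members of $\cL$ embed in a common member, and
\item[\rm(b)] for all $e,e'\in\cL$ and $q\geq1$ there is $e''\in\cL$ with the following property: whenever the embeddings of $e$ in $e''$ are colored with $q$ colors, there is an embedding $f$ of $e'$ in $e''$ such that $f\circ i$ has the same color for all embeddings $i$ of $e$ in $e'$.
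\end{itemize}
\end{definition}

\begin{theorem}\label{THM:ramsey}
Every regular specification is a Ramsey class.
\end{theorem}

Table~\ref{TAB:summary} lists the sizes of the ground set that suffice for Theorems~\ref{THM:revealed} and~\ref{THM:sets}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Specification & Revealed preference & Identified sets\\
\hline
CLA, CCLA, OC, RAT, RAM & $2n$ & $(4n)^8$\\
\hline
CSLA & $2n$ & $(4n)^8$\\
\hline
COLA, PILC & $3n-3$ & finite\\
\hline
\end{tabular}
\caption{Sufficient values of $|X|$ for experiments on at most $n$ items. The first row holds for every completable specification.}
\label{TAB:summary}
\end{table}

\section{Limits of the results}\label{SECT:limits}

\subsection{Large experiments}

For limited attention and $n\geq5$, the bound in Theorem~\ref{THM:revealed} is exact.

\begin{proposition}\label{PROP:half}
Let $5\leq n\leq|X|\leq 2n-1$.
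There are a neutral theory $\cT$ on $X$ that explains exactly the {\rm CLA}-choices, a {\rm CLA}-choice $d$ on $n$ items of $X$, and two items that $R_{\cT}(d)$ ranks and $R_{\rm CLA}(d)$ does not rank.
\end{proposition}

\subsection{Reversal, rationality, and intersections}

We close with three examples.

\begin{description}
\item[Reversal occurs.]
In a shortlisting, read the partial order $>$ as the DM's incomplete preference, and the linear order as a device for breaking ties.
Pairing the choice function with the linear extensions of $>$ gives a specification that explains exactly the COLA-choices.
From $c^{\circ}$ it infers that $z$ is better than $y$, whereas COLA infers $y\rhd x\rhd z$ \citep[Lemma 2]{CP2025}.
By Corollary~\ref{COR:specifications}, this specification contains the reverse of COLA.

\item[Selective salient limited attention.]
This subclass of \citet{CP2025} explains exactly the rational choice functions.
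It pairs each of them with every preference, through the filter $\Gamma(A)=\{c(A)\}$.
It therefore reveals nothing, while RAT reveals a complete ranking.
The conclusion of Theorem~\ref{THM:revealed} fails for this subclass, and it holds for RAT.

\item[COLA and CCLA.]
Keep only the choice functions that belong to both subclasses, and pair them either with their COLA preferences or with their CCLA preferences.
We obtain two behaviorally equivalent specifications.
From $c^{\circ}$ the first infers $y\rhd x\rhd z$.
The second infers that $x$ is the best item, since $y$ or $z$ would be selected from $xyz$ if it were on top.
The two agree on $x$ and $z$, and disagree on $x$ and $y$.
So agreement up to reversal is not a consequence of behavioral equivalence alone.
\end{description}

\section{Concluding remarks}\label{SECT:conclusion}

\citet{CP2025} ask which of several indistinguishable models should guide revealed preference analysis.
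For limited attention and its three boundedly rational subclasses, and among neutral theories that apply to all ground sets and are preserved when items are removed, the question comes down to a sign.
Once the sign is fixed, the limited attention specification is the most informative theory of its own behavior.
Auxiliary evidence is still needed to fix the sign, and to decide which class of behavior to assume when the data fit several.

Three problems remain open.
We do not know the least $N$ in Theorem~\ref{THM:sets}, or whether one third is optimal for COLA and PILC.
We have no characterization of the specifications that satisfy Corollary~\ref{COR:specifications}.
Finally, neutrality is natural for abstract items, but not for goods with prices or attributes, and it would be useful to know how much symmetry is needed.

\section*{Appendix: proofs}

We write $[k]=\{1,\dots,k\}$.
A \textsl{word} on $X$ lists each item of $X$ exactly once, so it is a linear order written from the top.
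The proof of Theorem~\ref{THM:ramsey} uses only Lemmas~\ref{LEM:repair} and~\ref{LEM:words} among the results proved before it, so we may invoke that theorem from Lemma~\ref{LEM:amalgamation} onward.

\proofof{Lemma~\ref{LEM:completable}}
Each of the five definitions imposes, for each menu $A$, conditions on the choices from $A$ and its submenus.
The conditions for $A\neq X$ hold by assumption.
Those for $X$ hold if we select the best item in the cases CLA, RAT, and RAM, and the worst item in the case OC.
For CCLA, let $y=\max(X,\rhd)$, and select $y$ if $|X|\leq2$ and $c(\{c(X\setminus y),y\})$ otherwise. \qed

\proofof{Theorem~\ref{THM:revealed}}
We first prove five lemmas.

\begin{lemma}\label{LEM:repair}
If $\cL$ is completable, there is a map $G$ from all accounts to $\cL$ that keeps the ground set and the preference, fixes each member of $\cL$, and satisfies $G(i^*e)=i^*G(e)$.
\end{lemma}

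\begin{proof}
For each account whose proper restrictions are in $\cL$, fix a replacement of the choice from the whole ground set that puts the account in $\cL$.
Make no change if it is already in $\cL$.
There is only one order-preserving bijection between two finite linearly ordered sets of the same size, so the replacements can be made invariant under renaming.

Given $e$, process the menus in order of increasing size.
When $A$ is reached, the current restrictions to the proper submenus of $A$ are in $\cL$ by induction.
Apply the fixed replacement to the current restriction to $A$.
Let $G(e)$ be the final account.
Its choice from $A$ depends only on $e|_A$, and nothing is changed if $e\in\cL$.
\end{proof}

\begin{lemma}\label{LEM:words}
An account $(c,\rhd)$ on $X$ is in {\rm CSLA} if and only if there are words $(\sigma_r)_{r\in X}$ on $X$ such that $c(A)$ is the first item of $A$ in $\sigma_{\min(A,\rhd)}$ for all $A$.
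The words can be selected canonically: the selection commutes with renaming, and for $r\in Y\subseteq X$ the word selected for $r$ in the restriction to $Y$ is $\sigma_r|_Y$.
\end{lemma}

\begin{proof}
Sufficiency is immediate.
For necessity fix $r$, and consider menus $A$ with worst item $r$.
Removing items one at a time gives
\begin{equation}\label{EQ:alpha}
\{r,c(A)\}\subseteq B\subseteq A\quad\Longrightarrow\quad c(B)=c(A).
\end{equation}
Let $H=\{x:x\rhd r,\ c(xr)=x\}$.
By \eqref{EQ:alpha}, $c(A)\in H\cup r$, and $c(A)=r$ only if $A\cap H=\es$.
If $H\neq\es$, the map $B\mapsto c(B\cup r)$ is therefore a choice function on $H$.
It satisfies contraction consistency by \eqref{EQ:alpha}, so it maximizes the linear order in which $x$ precedes $y$ when $c(xyr)=x$.
Let $\sigma_r$ list $H$ in this order, then $r$, and then the remaining items from worst to best.
Since $c(A)=c((A\cap H)\cup r)$, the item $c(A)$ is the first of $A$ in $\sigma_r$.
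The relative position of $x$ and $y$ in $\sigma_r$ depends only on the account restricted to $\{x,y,r\}$, so the selection is canonical.
\end{proof}

\begin{lemma}\label{LEM:gluing}
Let $\rhd$ be a linear order on $Z$, and let $(c_j,{\rhd}|_{Z_j})\in\cL$ be accounts on subsets $Z_j$ of $Z$, any two of which agree on their common menus.
Some $(c,\rhd)\in\cL$ on $Z$ extends all of them in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\cL$ is completable;
\item[\rm(ii)] $\cL$ is {\rm CSLA}, and either each item lies in at most two of the sets $Z_j$, or any two of these sets share at most one item.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), define the choice arbitrarily on the menus contained in no $Z_j$, and apply the map $G$ of Lemma~\ref{LEM:repair}.
It does not alter the restrictions to the sets $Z_j$.

In case (ii), fix $r\in Z$.
The canonical words for $r$ on the sets $Z_j$ that contain $r$ agree on their common items.
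Either there are at most two of these words, or any two share only $r$.
In both cases some word $\sigma_r$ on $Z$ extends them all.
By Lemma~\ref{LEM:words}, the words $(\sigma_r)_{r\in Z}$ define the required account.
\end{proof}

A \textsl{type} of $\cL$ is an account in $\cL$ on two items, up to renaming.

\begin{lemma}\label{LEM:extension}
Let $\cL$ be regular.
\begin{itemize}
\item[\rm(i)] Each account in $\cL$ extends to an account in $\cL$ on any larger ground set.
\item[\rm(ii)] Any two distinct types can be named $s$ and $t$ so that $\cL$ contains an account on three items $y\rhd x\rhd z$ in which $yx$ and $xz$ have type $s$, and $yz$ has type $t$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\cL$ is completable or is CSLA, both parts follow from Lemma~\ref{LEM:gluing}.
For COLA and PILC, extend an account on $Y$ by putting the new items at the bottom of the preference.
For COLA keep the partial order.
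For PILC use the filter $A\mapsto\Gamma(A\cap Y)\cup(A\setminus Y)$, with $\Gamma(\es)=\es$.
These two specifications have only two types, and $c^{\circ}$ with $y\rhd x\rhd z$ proves (ii).
\end{proof}

The next lemma is a standard consequence of the Ramsey property \citep{Nesetril2005}.

\begin{lemma}\label{LEM:amalgamation}
Let $\cL$ be regular, and let $i_1$ and $i_2$ embed $e$ in $e_1\in\cL$ and in $e_2\in\cL$.
There are embeddings $f_1$ of $e_1$ and $f_2$ of $e_2$ in a common member of $\cL$, whose ground set is the union of their images, such that $f_1\circ i_1=f_2\circ i_2$.
\end{lemma}

\begin{proof}
By Theorem~\ref{THM:ramsey} there are embeddings $j_1,j_2$ of $e_1,e_2$ in some $e'\in\cL$.
Take $e''$ as in Definition~\ref{DEF:ramsey}(b) with $q=2$.
Color an embedding of $e$ in $e''$ red if it equals $f_1\circ i_1$ for some embedding $f_1$ of $e_1$ in $e''$, and blue otherwise.
Let $f$ be the embedding of $e'$ that the definition provides.
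Since $f\circ j_1\circ i_1$ is red, so is $f\circ j_2\circ i_2$.
This yields $f_1$, with $f_2=f\circ j_2$.
Finally, restrict $e''$ to the union of the two images.
\end{proof}

We now prove the theorem.
Any injection from a subset of $X$ into $X$ extends to a permutation of $X$.
Hence, for a choice $d$ on $Y\subseteq X$ and an injection $i\colon Y\to X$, neutrality gives
\begin{equation}\label{EQ:neutral}
(c,\succ)\in\cT\ \text{ and }\ i^*c=d\quad\Longrightarrow\quad i^*{\succ}\in I_{\cT}(d).
\end{equation}
Moreover, $I_{\cT}(d)\neq\es$ for each $\cL$-choice $d$, by Lemma~\ref{LEM:extension}(i).

Suppose that both (i) and (ii) of the theorem fail.
Then there are accounts $e=(d,\rhd)$ and $e'=(d',\rhd')$ in $\cL$, each on at most $n$ items of $X$, and items $x,y,x',y'$ such that
$$x\rhd y,\quad y\,R_{\cT}(d)\,x,\qquad\text{and}\qquad x'\rhd'y',\quad x'\,R_{\cT}(d')\,y'.$$
We build an account in $\cL$ on at most $|X|$ items that contains several copies of $e$ and $e'$.
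We then rename its items, extend it to $X$, and take $\succ$ such that the resulting choice, paired with $\succ$, is in $\cT$.
By \eqref{EQ:neutral}, $\succ$ ranks $y$ above $x$ in each copy of $e$, and $x'$ above $y'$ in each copy of $e'$.

\textit{Case 1: $\cL$ is completable or is CSLA.}
Write the two ground sets, made disjoint, as $C\cup\{x,y\}$ and $C'\cup\{x',y'\}$, where $|C|,|C'|\leq n-2$.
Identify $x$ with $x'$ and $y$ with $y'$, and merge $\rhd$ and $\rhd'$ into one linear order.
Then split $x$ into two adjacent items $x_1,x_2$, and $y$ into two adjacent items $y_1,y_2$.
The resulting set has at most $2n$ items.
Place copies of $e$ on $C\cup\{x_1,y_1\}$ and $C\cup\{x_2,y_2\}$, and copies of $e'$ on $C'\cup\{x_1,y_2\}$ and $C'\cup\{x_2,y_1\}$.
Two of these sets meet in $C$, in $C'$, or in a single item, so the copies agree on their common menus.
Each item lies in exactly two of the sets, and Lemma~\ref{LEM:gluing} gives the account.
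We obtain
$$y_1\succ x_1\succ y_2\succ x_2\succ y_1,$$
a contradiction.

\textit{Case 2: $\cL$ is COLA or PILC.}
Call $xy$ and $x'y'$ the marked pairs.
If they have the same type, Lemma~\ref{LEM:amalgamation} gives an account on at most $2n-2$ items with a copy of $e$ and a copy of $e'$ in which $x=x'$ and $y=y'$.
Then $\succ$ is not asymmetric.
Otherwise, start from the three-item account of Lemma~\ref{LEM:extension}(ii).
Apply Lemma~\ref{LEM:amalgamation} three times, to make each of its pairs the marked pair of a copy of $e$ or of $e'$, according to its type.
This uses at most $3+3(n-2)=3n-3$ items.
Now $\succ$ agrees with the preference on the two pairs of type $s$ and disagrees on the pair of type $t$, or the other way round.
Either way $\succ$ is not transitive. \qed

\proofof{Theorem~\ref{THM:sets}}
Given two linear orders $\rhd$ and $\succ$ on a set, call a subset \textsl{monotone} if on it $\succ$ equals $\rhd$ or $\rhd^{-1}$.

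\begin{lemma}\label{LEM:monotone}
Let $\cL$ be regular, and let $e\in\cL$.
There is $(c,\rhd)\in\cL$ on some set $Z$ such that, for every linear order $\succ$ on $Z$, some copy of $e$ in $(c,\rhd)$ is monotone.
If $\cL$ is completable or is {\rm CSLA}, and $e$ has $k\geq4$ items, one can take $|Z|\leq(2k)^8$.
\end{lemma}

\begin{proof}
Suppose first that $\cL$ is completable or is CSLA.
Let $Y$ be the ground set of $e$.
By Lemma~\ref{LEM:extension}(i) we may assume $k=|Y|\geq4$.
Put $m=2k^2\geq32$, and let $q$ be the power of two with $2m^2\leq q<4m^2$.
Let $Z=\mathbb{F}_q^2$, so that $|Z|<16m^4=(2k)^8$, and let $\rhd$ be any linear order on $Z$.
The $q^2$ nonvertical lines of $Z$ have $q$ items each, and any two share at most one item.
For each such line $L$ and each $v\in L$, draw a label $\phi_L(v)\in Y$ uniformly and independently.
Call $B\subseteq L$ \textsl{good} if $\phi_L$ is an order-preserving bijection from $B$ onto $Y$.

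Fix a linear order $\succ$ on $Z$.
Any $m^2$ items contain a monotone set of size $m$ \citep{ES1935}.
Removing such sets one after another, we find $m$ disjoint monotone sets of size $m$ in each line.
Read the labels of one of these sets from its $\rhd$-best item downward, and wait in turn for the best, the second best, \dots, the worst item of $Y$.
In an infinite sequence of labels the total waiting time has mean $k^2$.
By Markov's inequality, the set contains no good subset with probability at most $1/2$.
These $mq^2$ events are independent, so with probability at most $2^{-mq^2}$ no good set is monotone.
The number of linear orders on $Z$ is
$$(q^2)!<(16m^4)^{q^2}\leq 2^{mq^2}.$$
Hence we can fix labels such that every $\succ$ has a monotone good set.

It remains to make each good set a copy of $e$.
Place on each good $B\subseteq L$ the account $(\phi_L|_B)^*e$.
Two good sets in the same line agree on their common menus, because they use the same labels.
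Two good sets in different lines share at most one item.
If $\cL$ is completable, Lemma~\ref{LEM:gluing}(i) applies.
If $\cL$ is CSLA, let $(\sigma_y)_{y\in Y}$ be the words of $e$.
For $r\in L$, list $L$ according to the positions of the labels in $\sigma_{\phi_L(r)}$, breaking ties arbitrarily.
These words define an account in CSLA on $L$.
Each good subset of $L$ is a copy of $e$ in it, because $\phi_L$ maps the worst item of any menu $A$ inside a good set to the worst item of $\phi_L(A)$.
Now apply Lemma~\ref{LEM:gluing}(ii) to the lines.

Suppose next that $\cL$ is COLA or PILC.
By Theorem~\ref{THM:ramsey}, some $e'\in\cL$ contains a copy of $e$ and a copy of the three-item account of Lemma~\ref{LEM:extension}(ii).
Apply Definition~\ref{DEF:ramsey}(b) with two colors to the first type and $e'$, and then to the second type and the account just obtained.
Let $(c,\rhd)$ be the result.
Given $\succ$, color each pair according to whether $\succ$ and $\rhd$ agree on it.
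There is a copy of $e'$ in which the color of a pair depends only on its type.
By transitivity of $\succ$ on the three-item account, the two types have the same color.
So this copy of $e'$ is monotone.
\end{proof}

Suppose that both (i) and (ii) of the theorem fail.
Then there are $(d_1,\rhd_1)$ and $(d_2,\rhd_2)$ in $\cL$, each on at most $n$ items of $X$, with ${\rhd_1}\notin I_{\cT}(d_1)$ and ${\rhd_2^{-1}}\notin I_{\cT}(d_2)$.
Some $e\in\cL$ on $2n$ items contains copies of both.
This follows from Lemma~\ref{LEM:gluing}, or, for COLA and PILC, from Theorem~\ref{THM:ramsey} and Lemma~\ref{LEM:extension}(i).
Apply Lemma~\ref{LEM:monotone} to $e$.
If $\cL$ is completable or is CSLA, then $|Z|\leq N=(4n)^8$.
In the other two cases there are finitely many accounts on $2n$ items up to renaming, and we let $N$ be the largest of the corresponding values of $|Z|$.

Rename $Z$ as a subset of $X$, extend the account to $X$, and take $\succ$ such that the resulting choice, paired with $\succ$, is in $\cT$.
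On some copy of $e$, the order $\succ$ equals the preference or its reverse.
By \eqref{EQ:neutral}, the first case gives ${\rhd_1}\in I_{\cT}(d_1)$, and the second gives ${\rhd_2^{-1}}\in I_{\cT}(d_2)$.
Both are contradictions. \qed

\proofof{Corollary~\ref{COR:specifications}}
The accounts of $\cS$ on any $X$ form a neutral theory that covers $\cL$, and their restrictions are in $\cS$.
By Theorem~\ref{THM:sets}, for each $n$ the class $\cS$ contains all accounts of $\cL$ on at most $n$ items, or all their reverses.
One of these alternatives holds for infinitely many $n$, which proves the first claim.
If $\cS$ is also regular and explains the same choices, we may exchange the roles of $\cL$ and $\cS$.
Then $|I_{\cL}(c)|=|I_{\cS}(c)|$ for all $c$, and the inclusion is an equality. \qed

\proofof{Corollary~\ref{COR:criteria}}
The relations $R_{\cL}$ and $R_{\cL}^{-1}$ satisfy the axioms because $\cL$ is a specification.
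Given a welfare criterion $W$, let $\cS$ consist of the accounts $(c,\succ)$ in which $c$ is an $\cL$-choice and $W(c)\subseteq{\succ}$.
By Neutrality and No retraction, $\cS$ is a specification.
By Consistency, every $\cL$-choice is an $\cS$-choice.
Corollary~\ref{COR:specifications} gives $\cL\subseteq\cS$ or $\cL^{-1}\subseteq\cS$, and these inclusions are the two alternatives in the statement. \qed

\proofof{Theorem~\ref{THM:primitives}}
It suffices to define $\tau$ on ground sets contained in $\mathbb{N}$, since renaming then extends it to all ground sets.
For $e=(c,\rhd)\in\cL$, let $\Theta_e$ be the finite nonempty set of parameters that generate $c$.
We seek a point $\tau$ of the compact space $\prod_e\Theta_e$ that satisfies all the equations $\tau(i^*e)=i^*\tau(e)$.
Each equation defines a closed set.
So it is enough to satisfy the equations that involve only finitely many given accounts $e_1,\dots,e_m$.

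By Theorem~\ref{THM:ramsey}, some $b_0\in\cL$ contains a copy of each $e_j$.
For $j=1,\dots,m$, let $b_j$ be the account that Definition~\ref{DEF:ramsey}(b) provides for $e_j$, $b_{j-1}$, and $q=|\Theta_{e_j}|$.
Take any $\theta\in\Theta_{b_m}$, and give each embedding $g$ of $e_j$ in $b_m$ the color $g^*\theta\in\Theta_{e_j}$.
Pass to a copy of $b_{m-1}$ in which all embeddings of $e_m$ have one color, then to a copy of $b_{m-2}$ inside it in which all embeddings of $e_{m-1}$ have one color, and so on.
We obtain an embedding $f$ of $b_0$ in $b_m$ such that, for each $j$, the parameter $(f\circ g)^*\theta$ is the same for all embeddings $g$ of $e_j$ in $b_0$.
Call it $\tau(e_j)$.
If $e_l=i^*e_j$ and $g$ embeds $e_j$ in $b_0$, then $g\circ i$ embeds $e_l$ in $b_0$, and
$$\tau(e_l)=(f\circ g\circ i)^*\theta=i^*(f\circ g)^*\theta=i^*\tau(e_j).$$
This proves that $\tau$ exists.

Now fix a ranking of the model.
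If $x\rhd y$ in an account $e$, then $\succsim_{\tau(e)}$ ranks $x$ above $y$, below $y$, or level with $y$.
Since $\tau$ and the ranking commute with restriction and renaming, this verdict depends only on the type of $xy$.
By Lemma~\ref{LEM:extension}(ii) and transitivity, any two types receive the same verdict. \qed

\proofof{Corollary~\ref{COR:attention}}
The class is a finitary model, and its linear order is a ranking.
Let $\tau$ be given by Theorem~\ref{THM:primitives}.
Every explanation of $c^{\circ}$ by limited attention ranks $x$ above $z$, so $\tau$ does not reverse preferences.
Thus $\tau(c,\rhd)=(\Gamma,\rhd)$ for some attention filter $\Gamma$, and $c(A)\in\Gamma(A)\subseteq\Gamma_\rhd(A)$ for all $A$.

Fix $A$ and $x\in A$ with $c(A)\rhd x$.
Add a new best item $t$ to the ground set $X$.
Extend $c$ to $c'$ by setting, for $B\subseteq X$, $c'(B\cup t)=c(A)$ if $\Gamma_\rhd(A)\subseteq B\subseteq A$, and $c'(B\cup t)=t$ otherwise.
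In the first case $c(B)=c(A)$, and removing from $B$ an item better than $c(A)$ leaves us in the first case.
So the new account is in CLA.
Let $\Gamma'$ be the filter that $\tau$ assigns to it.
Removing $x$ from $A\cup t$ changes the choice, so $x\in\Gamma'(A\cup t)$.
Since $t$ is best and is not selected from $A\cup t$, we have $\Gamma'(A\cup t)=\Gamma'(A)=\Gamma(A)$.
Hence $x\in\Gamma(A)$, and $\Gamma=\Gamma_\rhd$. \qed

\proofof{Theorem~\ref{THM:ramsey}}
Definition~\ref{DEF:ramsey} makes sense for any class of objects on ground sets with operations $i^*$ such that $(i\circ j)^*=j^*i^*$.
We use three classical theorems.
A surjection $g\colon[b]\to[a]$ is \textsl{rigid} if $\min g^{-1}(1)<\dots<\min g^{-1}(a)$.
A composition of rigid surjections is rigid.

\begin{description}
\item[(NR)] For any finite relational language, the finite linearly ordered structures in that language form a Ramsey class \citep{NR1977,AH1978}.
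\item[(GR)] For all $a\leq b$ and $q$ there is $M$ with the following property.
For any coloring of the rigid surjections $[M]\to[a]$ with $q$ colors, there is a rigid surjection $h\colon[M]\to[b]$ such that $g\circ h$ has the same color for all rigid surjections $g\colon[b]\to[a]$ \citep{GR1971}.
\item[(PR)] For all $M$, $Q$, and $k\leq l$ there is $N$ with the following property.
For any coloring with $Q$ colors of the tuples $(H_1,\dots,H_M)$ of $k$-element subsets of $[N]$, there are $l$-element sets $K_1,\dots,K_M\subseteq[N]$ such that all tuples with $H_j\subseteq K_j$ for each $j$ have the same color \citep[the product Ramsey theorem; see][]{GRS1990}.
\end{description}

\begin{lemma}\label{LEM:retract}
Let $\cK$ be a Ramsey class.
Suppose that maps $F\colon\cL\to\cK$ and $G\colon\cK\to\cL$ keep ground sets, commute with every $i^*$, and satisfy $G(F(e))=e$ for all $e$.
Then $\cL$ is a Ramsey class.
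\end{lemma}

\begin{proof}
Each embedding of $e$ in $e'$ is an embedding of $F(e)$ in $F(e')$.
Each embedding of $F(e)$ in some $p\in\cK$ is an embedding of $e$ in $G(p)$, and likewise for $e'$.
So if $p$ witnesses (a) or (b) of Definition~\ref{DEF:ramsey} for $F(e)$ and $F(e')$, then $G(p)$ witnesses it for $e$ and $e'$.
\end{proof}

\textit{Step 1: completable specifications.}
By Lemmas~\ref{LEM:repair} and~\ref{LEM:retract}, with $F$ the inclusion, it suffices to show that the class of all accounts is a Ramsey class.
Condition (a) is clear.
For (b), take $e$, $e'$, and $q$, and write each menu as a tuple from best to worst.
For each vector $w$ of choice probabilities that occurs at a menu of $e$ or $e'$, introduce a relation $S_w$ that holds exactly at the menus with that vector.
This turns $e$ and $e'$ into linearly ordered relational structures, with the same embeddings of $e$ in $e'$.
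Take the structure that (NR) provides, and turn it into an account $e''$ with the same order.
A menu that satisfies exactly one relation $S_w$ receives the probabilities $w$, and from any other menu the best item is selected.
Every embedding of $e$ or $e'$ in the structure is an embedding in $e''$, so $e''$ satisfies (b).

\medskip
\textit{Step 2: an auxiliary class.}
A \textsl{column} on $X$ is a pair $(S,\sigma)$, where the \textsl{support} $S$ is a possibly empty subset of $X$, and $\sigma$ is a word on $X$.
A \textsl{profile} is a nonempty finite sequence of distinct columns.
The profile $i^*p$ is obtained by restricting and renaming each column of $p$, and deleting every column that repeats an earlier one.

\begin{lemma}\label{LEM:profiles}
Profiles form a Ramsey class.
\end{lemma}

\begin{proof}
For (a), take two profiles on disjoint sets, and pad the shorter one by repeating its last column.
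Join corresponding columns by uniting the supports and concatenating the words.

For (b), let $p$ be a profile on $A$ with $a$ columns, and let $p'$ be a profile on $B$ with $b$ columns.
We may assume that $p$ embeds in $p'$, so $a\leq b$ and $|A|\leq|B|$.
Take $M$ from (GR).
Let $\rho$ be the number of rigid surjections $[M]\to[a]$, and take $N$ from (PR) with $k=|A|$, $l=|B|$, and $Q=q^{\rho}$.
Define a profile $p''$ with $M$ columns on
$$Z=([N]\times\{0,1\})^M.$$
The support of column $j$ consists of the points whose $j$th bit is $1$.
Its word lists $Z$ by increasing $j$th number, with ties broken arbitrarily.

Let $g\colon[M]\to[a]$ be a rigid surjection, and let $H=(H_1,\dots,H_M)$ be a tuple of $|A|$-element subsets of $[N]$.
Define an injection $f_{g,H}\colon A\to Z$ as follows.
If $x$ is in position $t$ of the word in column $g(j)$ of $p$, the $j$th number of $f_{g,H}(x)$ is the $t$th smallest element of $H_j$.
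Its $j$th bit is $1$ exactly when $x$ is in the support of that column.
Along $f_{g,H}$, column $j$ of $p''$ restricts to column $g(j)$ of $p$.
Since $g$ is rigid, deleting repetitions gives $p$, and so $f_{g,H}$ embeds $p$ in $p''$.
Define embeddings $f'_{h,K}$ of $p'$ in the same way.

Let $\chi$ be a coloring of the embeddings of $p$ in $p''$.
Color each $H$ by the vector $(\chi(f_{g,H}))_g$.
By (PR) there is a tuple $K$ of $|B|$-element sets such that $\chi(f_{g,H})$ depends only on $g$ as long as $H_j\subseteq K_j$ for all $j$.
Call this color $\chi^*(g)$, and let $h$ be given by (GR) for $\chi^*$.

Let $i$ be an embedding of $p$ in $p'$.
Along $i$, each column $u$ of $p'$ restricts to some column $g_i(u)$ of $p$, and $g_i\colon[b]\to[a]$ is a rigid surjection.
Then $f'_{h,K}\circ i=f_{g_i\circ h,H}$, where $H_j\subseteq K_j$ is the set of $j$th numbers of the points $f'_{h,K}(i(x))$, $x\in A$.
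The color of this embedding is $\chi^*(g_i\circ h)$, which does not depend on $i$.
\end{proof}

Given a preference $\rhd$, we order words \textsl{lexicographically}: at the first position where two words differ, the one with the worse item comes earlier.
The earliest word lists the items from worst to best.
Conversely, the \textsl{preference of a profile} is the one that its first word lists from worst to best.

\medskip
\textit{Step 3: PILC.}
Let $(c,\rhd)$ be an account in PILC on $X$, with filter $\Gamma_0$.
Write $A_y=\{x\in A:y\unrhd x\}$, and define
\begin{equation}\label{EQ:records}
\Gamma(A)=\{y\in A:c(A_y)=y\}=\{y\in A:y\in\Gamma_0(A_y)\}.
\end{equation}
By the first expression, $\Gamma(A)$ depends only on the account restricted to $A$, and it contains $\min(A,\rhd)$.
By the second, $\Gamma$ is a competition filter, and $\Gamma_0(A)\subseteq\Gamma(A)$.
If $y\in A$ and $y\rhd c(A)$, then $\Gamma_0(A)\subseteq A_y$, so $y\notin\Gamma_0(A)=\Gamma_0(A_y)$.
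Hence $c(A)=\max(\Gamma(A),\rhd)$.

Moreover, $\Gamma$ is an attention filter.
Indeed, let $z\in A\setminus\Gamma(A)$ and $y\in A\setminus z$.
If $z\rhd y$, removing $z$ does not change $A_y$.
If $y\rhd z$, then $z\notin\Gamma_0(A_z)$ implies $z\notin\Gamma_0(A_y)$, so removing $z$ does not change $\Gamma_0(A_y)$.

Call a word on a menu $Y$ \textsl{compatible} if each of its items $u$ belongs to $\Gamma(D)$, where $D$ consists of $u$ and the items after it.
Since $\Gamma$ is a competition filter, this holds if and only if the first item of every menu $A\subseteq Y$ is in $\Gamma(A)$.
Thus restrictions of compatible words are compatible.

\begin{lemma}\label{LEM:lexicographic}
List the compatible words on $X$ lexicographically, restrict them to a menu $Y$, and delete repetitions.
The result is the lexicographic list of all compatible words on $Y$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a compatible word on $Y$.
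We extend it to a compatible word on $X$, one item at a time.
Suppose that the items of $Y$ listed so far form an initial segment of $\sigma$, and let $D\neq\es$ be the set of items not yet listed.
If $\Gamma(D)$ contains an item outside $Y$, append that item.
Otherwise $\Gamma(D)=\Gamma(D\cap Y)$ contains the next item of $\sigma$, and we append it.
So every compatible word on $Y$ occurs in the restricted list.

Now let $\sigma$ be lexicographically earlier than another compatible word $\pi$ on $Y$, and let $\pi'$ be any compatible extension of $\pi$ to $X$.
It suffices to find a compatible extension of $\sigma$ that is earlier than $\pi'$.
At the first position where they differ, let $\sigma$ have $u$ and $\pi$ have $v$, so that $v\rhd u$.
Copy $\pi'$ up to, but excluding, $v$, and let $D$ be the set of remaining items.
We have $u\in\Gamma(D\cap Y)$, and therefore $u\in\Gamma(D_u\cap Y)$.
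By \eqref{EQ:records}, $\Gamma(D_u)\subseteq\Gamma(D)$.
If $\Gamma(D_u)$ contains an item outside $Y$, append that item.
Otherwise $\Gamma(D_u)=\Gamma(D_u\cap Y)$ contains $u$, and we append $u$.
The appended item is in $\Gamma(D)$ and is worse than $v$.
Completing the word as in the first paragraph gives the required extension.
\end{proof}

Let $F(c,\rhd)$ be the profile of the columns $(\es,\sigma)$, where $\sigma$ runs lexicographically through the compatible words on $X$.
By Lemma~\ref{LEM:lexicographic}, $F$ commutes with every $i^*$.

For a profile $p$, let $\Gamma_p(A)$ be the set of items that are the first of $A$ in some word of $p$.
This is the familiar representation of \citet{AM1981}, and $\Gamma_p$ is plainly both an attention filter and a competition filter.
Let $G(p)$ be the account that has the preference of $p$ and selects the best item of $\Gamma_p(A)$ from each $A$.
Deleting repetitions changes neither the first column nor $\Gamma_p$, so $G$ commutes with every $i^*$.

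Let $p=F(c,\rhd)$.
The word that lists $X$ from worst to best is compatible, so the preference of $p$ is $\rhd$.
Clearly $\Gamma_p(A)\subseteq\Gamma(A)$.
Each $y\in\Gamma(A)$ starts some compatible word on $A$, which extends to $X$ by Lemma~\ref{LEM:lexicographic}.
Hence $\Gamma_p=\Gamma$ and $G(p)=(c,\rhd)$.
By Lemmas~\ref{LEM:retract} and~\ref{LEM:profiles}, PILC is a Ramsey class.

\medskip
\textit{Step 4: COLA.}
The undominated items of a strict partial order form both an attention filter and a competition filter, so COLA is contained in PILC.
Let $F$ be the inclusion.
For $(c,\rhd)$ in PILC, define $x>y$ if $y\notin\Gamma(xy)$, with $\Gamma$ as in \eqref{EQ:records}.
This relation is asymmetric.
If $x>y>z$, then $\Gamma(xyz)=\{x\}$, and so $\Gamma(xz)=\{x\}$ and $x>z$.
Thus $>$ is a strict partial order.
Let $G(c,\rhd)$ be the account in COLA defined by $>$ and $\rhd$.
The map $G$ commutes with every $i^*$.

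If $(c,\rhd)$ is already in COLA, with partial order $>_0$, use $\Gamma_0=\max(\cdot,>_0)$ in \eqref{EQ:records}.
Then $x>y$ exactly when $x>_0y$ and $y\rhd x$, and $\Gamma(A)=\max(A,>)$.
Since $c(A)=\max(\Gamma(A),\rhd)$, the map $G$ fixes $(c,\rhd)$.
Lemma~\ref{LEM:retract} and Step 3 show that COLA is a Ramsey class.

\medskip
\textit{Step 5: CSLA.}
For an account in RAT all words are compatible, so Lemma~\ref{LEM:lexicographic} also holds for the lexicographic list of all words.

Let $(c,\rhd)$ be an account in CSLA on $X$, with canonical words $(\sigma_r)_{r\in X}$, and put $S_r=\{x:x\unrhd r\}$.
The profile $F(c,\rhd)$ consists of blocks.
The initial block lists all columns $(\es,\sigma)$ lexicographically.
It is followed by one block for each item $r$, from best to worst.
The block of $r$ starts with $(S_r,\sigma_r)$, and continues with all the other columns $(S_r,\sigma)$ in lexicographic order.

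Restrict this profile to a menu $Y$.
The initial block becomes the initial block of the restricted account.
If $r\in Y$, the support $S_r\cap Y$ has not occurred before, and by Lemmas~\ref{LEM:words} and~\ref{LEM:lexicographic} the block of $r$ becomes the block of $r$ in the restricted account.
If $r\notin Y$, then $S_r\cap Y$ is the restricted support of the preceding block, where it has occurred with every word on $Y$, so the block of $r$ is deleted.
Hence $F$ commutes with every $i^*$.

For a profile $p$ and an item $r$, take the word of the first column whose support contains $r$, or the first word of $p$ if there is no such column.
Let $G(p)$ be the account in CSLA that these words and the preference of $p$ define through Lemma~\ref{LEM:words}.
Restricting to a menu that contains $r$ never deletes the column used for $r$, so $G$ commutes with every $i^*$.
By construction $G(F(c,\rhd))=(c,\rhd)$.
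Lemmas~\ref{LEM:retract} and~\ref{LEM:profiles} complete the proof. \qed

\proofof{Proposition~\ref{PROP:half}}
Say that $u$ \textsl{beats} $v\neq u$ if $u$ is selected from $uv$.
Take $C\subseteq X$ with $|C|=n-2\geq3$, and two further items $x,y\in X$.
Fix a linear order on $C$.
Let $d_0$ be a choice function on $C$ in which every item beats some other item, and which selects the best item from each menu with at least three items.
With the fixed order, $d_0$ forms an account in CLA.
On $C\cup\{x,y\}$ define $d(A)=x$ if $x\in A$, and $d(A)=d_0(A\cap C)$ if $x\notin A$ and $A\cap C\neq\es$.
Wherever $x$ and $y$ are inserted in the order, $d$ forms an account in CLA.
So $R_{\rm CLA}(d)$ does not rank $x$ and $y$.

For a choice function $c$ on $X$, write $u\,W_c\,v$ if $i^*c=d$ for some injection $i$ with $i(x)=u$ and $i(y)=v$.
We claim that $W_c$ has no cycles.
Otherwise there is a periodic sequence $(v_j)_{j\in\mathbb{Z}}$ with $v_j\,W_c\,v_{j+1}$ for all $j$.
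Let $C_j$ be the image of $C$ under an injection that witnesses $v_j\,W_c\,v_{j+1}$.
The item $v_j$ beats the $n-1$ items of $C_j\cup v_{j+1}$, and it is beaten by the $n-1$ items of $C_{j-1}\cup v_{j-1}$.
Since $|X|\leq2n-1$, the sets $C_{j-1}$, $C_j$, $\{v_{j-1}\}$, $\{v_j\}$, $\{v_{j+1}\}$ partition $X$.
Comparing the partitions for $j=1$ and $j=2$ gives
$$C_0\cup v_0=C_2\cup v_3.$$
Every item of the left side beats another item of that set, whereas $v_3$ beats no item of the right side.
This contradiction proves the claim.

Let $\cT$ consist of the accounts $(c,\succ)$ on $X$ in which $c$ is a CLA-choice and $W_c\subseteq{\succ}$.
This theory is neutral, and by the claim it explains exactly the CLA-choices.
From $d$ it reveals that $x$ is better than $y$. \qed

\end{document}
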